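\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Universality of large deviations for approximate message passing under sharp tail conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a large deviation principle at speed $n$ for the empirical law of approximate message passing (AMP) on rectangular matrices with independent, centered entries of variance $1/n$. The rate function is explicit and does not depend on the entry laws. For nonlinearities that are bounded in the state variable, Lindeberg's condition is necessary and sufficient. Finite variance therefore gives exponential concentration around state evolution with exactly the Gaussian exponents. For nonlinearities growing like $|x|^\theta$, $0<\theta<1$, and entries $U/\sqrt n$ drawn from one law, universality holds at all fixed horizons if and only if $\E\exp|U|^\beta<\infty$ for every $0<\beta<2\theta$. At linear growth, universality in the weak topology characterizes Gaussian entries. Even then, for all sub-Gaussian entries, the same rate function gives the exponents of small quadratic Wasserstein balls, and deviations from state evolution are exponentially unlikely.
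\end{abstract}

\section{Introduction}

Given measurements
\[
y_{\rm obs}=Ax_0+w,\qquad A\in\R^{n\times N},
\]
approximate message passing estimates $x_0$ through a sequence of products with $A$ and $A^*$. For Gaussian $A$, the empirical law of the iterates converges to a limit called state evolution \cite{BM,Bolt}. The probability of a fixed deviation from that limit is exponentially small in $n$ \cite{RV}.

The limit is known to be universal under many sets of hypotheses \cite{BLM,CL,WZF,Han,LWF,GJKP}. Dwivedi and Kim \cite{DK} recently obtained it in probability for entries with uniformly integrable fourth powers, and almost surely along subsequences. They also showed that the conditioning identity behind the Gaussian analysis holds for no other entry law. These universality results concern typical behavior. They do not determine how unlikely a failure of the algorithm is, or whether that probability depends on the entry law.

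This paper answers both questions at the exponential scale. Theorem~\ref{thm:main} is a large deviation principle (LDP) for the whole trajectory, with the explicit rate function \eqref{eq:I}. The tail condition it needs is set by the growth exponent $\theta$ of the nonlinearities, and Theorem~\ref{thm:sharp} shows that the condition is exact. For independent and identically distributed (i.i.d.)\ entries $U/\sqrt n$, with $\E U=0$ and $\E U^2=1$, the classification in the weak topology is as follows.
\begin{center}
\begin{tabular}{ll}
Growth exponent & Laws with the Gaussian large deviations\\ \hline
$\theta=0$ & all\\
$0<\theta<1$ & those with $\E\exp|U|^\beta<\infty$ for every $0<\beta<2\theta$\\
$\theta=1$ & only $\cN(0,1)$
\end{tabular}
\end{center}
The first line includes matrices whose operator norm diverges. The failure in the last line is produced by one coordinate of size $\sqrt n$. Theorem~\ref{thm:linear} shows that universality returns, for sub-Gaussian entries, in small Wasserstein balls, which exclude such coordinates. That theorem covers the usual Lipschitz recursion and extends its exponential concentration to, for example, Rademacher matrices.

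The closest earlier work concerns noisy dynamics. Ben Arous and Guionnet \cite{BG} proved an LDP for Langevin spin glass dynamics with Gaussian couplings, and Moynot and Samuelides \cite{MS} did so for noisy recurrent networks. Dembo, Lubetzky, and Zeitouni \cite{DLZ} applied Lindeberg's method to the likelihood of a noisy trajectory. For asymmetric couplings with exponential tails, they deduced that the almost-sure limit is universal; see \cite{AH} for quantitative results. Their likelihood factorizes over rows, and they do not prove universality of the rate function. We take from them the idea of comparing likelihoods. Here both $A$ and $A^*$ act and the algorithm has no noise. We insert a noisy saturation that makes each replacement error multiplicative, and then remove it outside events of probability $e^{-Kn}$, for arbitrary $K$.

For the largest eigenvalue, Guionnet and Husson \cite{GH} showed that Rademacher and other sharp sub-Gaussian entries have the Gaussian rate. Theorem~\ref{thm:sharp}(c) shows that this does not extend to the empirical law of the iterates. The mechanisms in our counterexamples, localized vectors and single large entries, are familiar from spectral large deviations \cite{CDG,BC}.

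Section~\ref{sec:setup} states the results. Section~\ref{sec:gauss} computes the Gaussian exponents. Sections~\ref{sec:univ} and~\ref{sec:proof} prove the LDP, Section~\ref{sec:linear} treats linear growth, and Section~\ref{sec:sharp} proves necessity. Section~\ref{sec:scope} gives examples and limitations.

\section{Setup and Main Results}\label{sec:setup}

\subsection{Notation}

Throughout, $\rho_n=n/N\to\rho\in(0,\infty)$ and the horizon $T$ is fixed. The matrix $G$ has i.i.d.\ $\cN(0,1/n)$ entries. We write $\langle v\rangle$ for the average of the coordinates of $v$, $\|\cdot\|$ for the Euclidean or operator norm, $D$ for relative entropy, and $\Sigma^+$ for the pseudoinverse. The point of $[-B,B]$ nearest to $x$ is $[x]_B$, and $|x|^0=1$. Scalar functions act on vectors coordinatewise.

A sequence of vectors is \emph{tight}, \emph{null}, or \emph{uniformly integrable} if a uniformly chosen coordinate is tight, tends to zero in probability, or is uniformly integrable. For pairs of probability measures, $d_0$ is the sum of the two Prokhorov distances and $d_2$ is the sum of the two quadratic Wasserstein distances. Convergence in $d_2$ is equivalent to convergence of all pseudo-Lipschitz averages of order two.

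\begin{definition}
Random elements $L_n$ have \emph{$d$-exponent $a\in[0,\infty]$ at $\pi$} if
\[
\lim_{\eps\downarrow0}\liminf_{n}\frac1n\log\PP\bigl(d(L_n,\pi)\le\eps\bigr)
=\lim_{\eps\downarrow0}\limsup_{n}\frac1n\log\PP\bigl(d(L_n,\pi)\le\eps\bigr)=-a .
\]
\end{definition}

An exponentially tight sequence with exponent $I(\pi)$ at every $\pi$ satisfies the LDP at speed $n$ with good rate function $I$ \cite[Theorem~4.1.11 and Lemma~1.2.18]{DZ}.

\subsection{The algorithm and the assumptions}

The AMP recursion of \cite{BM,DK} starts from $h^0=0$, $m^{-1}=0$ and reads
\begin{equation}\label{eq:amp}
\begin{aligned}
q^t&=f_t(h^t,x_0),& b^t&=Aq^t-\lambda_tm^{t-1},& \lambda_t&=\rho_n^{-1}\langle\partial_1f_t(h^t,x_0)\rangle,\\
m^t&=g_t(b^t,w),& h^{t+1}&=A^*m^t-\xi_tq^t,& \xi_t&=\langle\partial_1g_t(b^t,w)\rangle .
\end{aligned}
\end{equation}
We take $f_t,g_t$ continuous and $\partial_1f_t,\partial_1g_t$ bounded and continuous. The recursion has \emph{growth exponent} $\theta\in[0,1]$ if $|f_t(u,v)|+|g_t(u,v)|\le C(1+|u|^\theta+|v|)$.

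We work with a more general iteration, written in terms of \emph{queries} $q^t,m^t$ and \emph{products} $y^t,z^t$:
\begin{equation}\label{eq:iter}
\begin{aligned}
q^t&=\Phi_t(z^0,\dots,z^{t-1},x_0;\,L^-),& y^t&=Aq^t,\\
m^t&=\Psi_t(y^0,\dots,y^t,w;\,L^-),& z^t&=A^*m^t,\qquad 0\le t\le T.
\end{aligned}
\end{equation}
Its empirical law is the pair
\[
L_n=(\mu_n,\nu_n)=\Bigl(\frac1n\sum_i\delta_{(y_i^0,\dots,y_i^T,w_i)},\ \frac1N\sum_j\delta_{(z_j^0,\dots,z_j^T,x_{0j})}\Bigr).
\]
The maps in \eqref{eq:iter} act coordinatewise. At each step, the parameter $L^-$ consists of $\rho_n$ and the marginals of $L_n$ on the side data and the products already computed.

\begin{assumption}[Nonlinearities]\label{as:maps}
The maps $\Phi_t,\Psi_t$ are jointly continuous, with the weak topology on measures. Uniformly in $L^-$,
\[
|\Phi_t|\le C\Bigl(1+|x_0|+\sum_{s<t}|z^s|^\theta\Bigr),\qquad
|\Psi_t|\le C\Bigl(1+|w|+\sum_{s\le t}|y^s|^\theta\Bigr).
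\]
\end{assumption}

By induction on $t$, a recursion \eqref{eq:amp} with growth exponent $\theta$ has this form. Since $b^t=y^t-\lambda_tm^{t-1}$ and $h^{t+1}=z^t-\xi_tq^t$, the empirical laws of $(b,w)$ and $(h,x_0)$ are the image of $L_n$ under a homeomorphism that depends continuously on $\rho_n$. This is true for both $d_0$ and $d_2$, so we state everything for $L_n$.

\begin{assumption}[Side data]\label{as:side}
The vectors $x_0,w$ are deterministic. Their empirical laws converge weakly to $\mu_X,\mu_W$, and $\langle|x_0|^3\rangle+\langle|w|^3\rangle$ is bounded.
\end{assumption}

Almost every realization of i.i.d.\ side data with finite third moments qualifies. Assumption~\ref{as:side} is in force throughout, as are the following conventions: the entries $A_{ij}=U_{ij}/\sqrt n$ are independent, $\E U_{ij}=0$, and $\E U_{ij}^2=1$. Their laws may depend on $i,j,n$.

\begin{assumption}[Tail condition $(E_\theta)$]\leavevmode
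\begin{itemize}
\item For $\theta=0$: $\frac1n\sum_{ij}\E[A_{ij}^2;|A_{ij}|>\eps]\to0$ for every $\eps>0$. This is Lindeberg's condition.
\item For $0<\theta<1$: $\sup_{n,i,j}\E\exp|U_{ij}|^\beta<\infty$ for every $0<\beta<2\theta$.
\item For $\theta=1$: $\sup_{n,i,j}\E\exp(cU_{ij}^2)<\infty$ for some $c>0$.
\end{itemize}
\end{assumption}

Each of these conditions implies those with smaller $\theta$.

\subsection{Preliminaries}

The three lemmas below are proved in Appendix~\ref{app}. The first replaces the operator-norm bound, which is unavailable at the exponential scale without sub-Gaussian tails.

\begin{lemma}[Regular matrices]\label{lem:reg}
Assume $(E_\theta)$ and fix $K>0$. There are bounded sets $\Omega_{n,K}$ of matrices, with $\PP(A\notin\Omega_{n,K})\le e^{-Kn}$ for large $n$, such that the following hold along any sequence $n\to\infty$, $A\in\Omega_{n,K}$.
\begin{enumerate}
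\item[(a)] If $\|q\|=O(\sqrt n)$, then $Aq$ is tight. If $\|q\|=o(\sqrt n)$, then $Aq$ is null. The same holds for $A^*$.
\item[(b)] Let $\theta<1$. Suppose that $y^t=Aq^t$, $z^t=A^*m^t$, and, coordinatewise for $t\le T$,
\[
|q^t|\le C\Bigl(1+|x_0|+|v|^\theta+\sum_{s<t}|z^s|^\theta\Bigr),\quad
|m^t|\le C\Bigl(1+|w|+|v'|^\theta+\sum_{s\le t}|y^s|^\theta\Bigr),
\]
where $\|v\|+\|v'\|=O(\sqrt n)$. Then $(q^t)^2$ and $(m^t)^2$ are uniformly integrable.
\item[(c)] If $(E_1)$ holds, then $\|A\|\le C_K$.
\end{enumerate}
\end{lemma}

When finitely many standard Gaussian vectors of length $n$ or $N$ are also present, we add the requirement that their norms be at most $C_K\sqrt n$. We denote the resulting event by $\Omega_{n,K}$ too, and may keep the bound $e^{-Kn}$. A \emph{regular sequence} is a sequence of outcomes in $\Omega_{n,K}$ with $K$ fixed and $n\to\infty$, possibly along a subsequence. An implication between limits that holds along all regular sequences has an $\eps$--$\delta$ form, valid on $\Omega_{n,K}$ for large $n$. Indeed, counterexamples to that form would make up a regular sequence.

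For a candidate limit $\pi=(\mu,\nu)$, let $\Phi_t^\pi,\Psi_t^\pi$ be the maps with $L^-$ frozen at $\rho$ and the relevant marginals of $\pi$. Two iterations \emph{agree at $\pi$} if their frozen maps coincide $\nu$- and $\mu$-almost everywhere.

\begin{lemma}[Stability]\label{lem:stab}
Assume $(E_\theta)$. Put $d=d_0$ if $\theta<1$ and $d=d_2$ if $\theta=1$. Let $L_n,L_n'$ come from two iterations on the same matrix that satisfy Assumption~\ref{as:maps} and agree at $\pi$. Along a regular sequence, $d(L_n,\pi)\to0$ if and only if $d(L_n',\pi)\to0$. For $\theta=1$, this also holds when the second iteration uses the maps $[\Phi_t]_{B_n},[\Psi_t]_{B_n}$ with $B_n\to\infty$.
\end{lemma}

\begin{lemma}[Sanov's theorem with fixed labels]\label{lem:sanov}
Let $\zeta_i$ be i.i.d.\ with the standard Gaussian law $\gamma$ on $\R^k$. The empirical law of $(\zeta_i,w_i)_{i\le n}$ satisfies the LDP in the weak topology. The good rate function equals $D(\alpha\|\gamma\otimes\mu_W)$ if the last marginal of $\alpha$ is $\mu_W$, and $\infty$ otherwise. The lower bound also holds for open sets of the quadratic Wasserstein topology.
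\end{lemma}

\subsection{The rate function}

Given $\pi=(\mu,\nu)$, let $(Y,W)\sim\mu$ and $(Z,X)\sim\nu$, where $Y,Z\in\R^{T+1}$. Define $Q,M\in\R^{T+1}$ by
\[
Q_t=\Phi_t^\pi(Z_0,\dots,Z_{t-1},X),\qquad M_t=\Psi_t^\pi(Y_0,\dots,Y_t,W).
\]

\begin{definition}
The pair $\pi$ is \emph{admissible} if it has finite second moments, $W\sim\mu_W$, $X\sim\mu_X$, and
\begin{equation}\label{eq:R}
R:=\E[MY^*]=\rho^{-1}\E[ZQ^*].
\end{equation}
In that case put $\Sigma_Q=\rho^{-1}\E[QQ^*]$, $\Sigma_M=\E[MM^*]$, and
\begin{equation}\label{eq:I}
I(\pi)=D\bigl(\mu\,\|\,\cN(0,\Sigma_Q)\otimes\mu_W\bigr)
+\frac1\rho D\bigl(\nu\,\|\,\cN(0,\Sigma_M)\otimes\mu_X\bigr)
-\frac12\tr\bigl(\Sigma_M^+R\,\Sigma_Q^+R^*\bigr).
\end{equation}
Otherwise put $I(\pi)=\infty$.
\end{definition}

Condition \eqref{eq:R} is the limit of the identity $m^s\cdot Aq^t=A^*m^s\cdot q^t$. The two entropies are the costs of the row law and the column law. Both pay for these bilinear forms, and the last term removes the double count.

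Proposition~\ref{prop:gauss} shows that $I\ge0$ and that $I$ has a unique zero $\pi_*$, the limit of $L_n$ for Gaussian matrices. For AMP, $\pi_*$ is thus the state evolution law.

\subsection{Main results}

\begin{theorem}[Universal large deviation principle]\label{thm:main}
Let $0\le\theta<1$, and suppose that Assumption~\ref{as:maps} and $(E_\theta)$ hold. Then $L_n$ satisfies the LDP in the weak topology, at speed $n$, with the good rate function $I$. For each $t\le T$, the statistic $\langle(q^t)^2\rangle$ satisfies the LDP with rate function $a\mapsto\inf\{I(\pi):\E Q_t^2=a\}$.
\end{theorem}

In the linear model $q^t$ is the estimation error, so the second assertion gives the exponents of the mean squared error. The theorem also implies $\PP(d_0(L_n,\pi_*)>\eps)\le e^{-c(\eps)n}$ for large $n$. Hence $L_n\to\pi_*$ almost surely along the full sequence, however the matrices of different sizes are coupled.

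\begin{theorem}[Linear growth]\label{thm:linear}
Suppose that Assumption~\ref{as:maps} holds with $\theta=1$, and assume $(E_1)$.
\begin{enumerate}
\item[(a)] $L_n$ has $d_2$-exponent $I(\pi)$ at every $\pi$ with finite second moments.
\item[(b)] For each $\eps>0$ there is $c>0$ such that $\PP(d_2(L_n,\pi_*)>\eps)\le e^{-cn}$ for large $n$.
\end{enumerate}
\end{theorem}

Call an ensemble \emph{$\theta$-universal} if the following holds for every horizon, every recursion \eqref{eq:amp} with growth exponent $\theta$, and all side data as in Assumption~\ref{as:side}. Whenever a weakly closed set $\mathcal C$ lies in a weakly open set $\mathcal O$,
\begin{equation}\label{eq:universal}
\limsup_n\frac1n\log\PP_A(L_n\in\mathcal C)\le\limsup_n\frac1n\log\PP_G(L_n\in\mathcal O),
\end{equation}
and likewise with $A$ and $G$ exchanged. A common LDP implies these inequalities.

\begin{theorem}[Classification]\label{thm:sharp}\leavevmode
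\begin{enumerate}
\item[(a)] An ensemble is $0$-universal if and only if Lindeberg's condition holds.
\item[(b)] Let the $U_{ij}$ be copies of one variable $U$, and let $0<\theta<1$. The ensemble is $\theta$-universal if and only if $\E\exp|U|^\beta<\infty$ for all $0<\beta<2\theta$.
\item[(c)] Let the $U_{ij}$ be copies of $U$. The ensemble is $1$-universal if and only if $U$ is Gaussian. For any other law, \eqref{eq:universal} fails already for the pair $A\ind$, $A^*A\ind$.
\end{enumerate}
\end{theorem}

\section{Gaussian Matrices and the Rate Function}\label{sec:gauss}

\begin{proposition}\label{prop:gauss}
Let $A=G$, let Assumption~\ref{as:maps} hold, and let $d$ be as in Lemma~\ref{lem:stab}. Then $L_n$ has $d$-exponent $I(\pi)$ at every $\pi$ (with finite second moments if $d=d_2$). The function $I$ has a unique zero $\pi_*$, and $d_2(L_n,\pi_*)\to0$ in probability.
\end{proposition}

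\begin{proof}
\emph{Step 1: admissibility.} Suppose $d(L_n,\pi)\to0$ along a regular sequence. The squared queries are uniformly integrable, by Lemma~\ref{lem:reg}(b) if $\theta<1$ and by $d_2$ convergence if $\theta=1$. The products have norm $O(\sqrt n)$ by Lemma~\ref{lem:reg}(c). So $\pi$ has finite second moments, and the normalized inner product of a query with a query or a product converges to the corresponding expectation. In particular \eqref{eq:R} holds. Therefore no regular sequence converges to an inadmissible $\pi$, and the exponent at such a point is $\infty$. From now on $\pi$ is admissible.

\emph{Step 2: reduction to orthonormal queries.} By Lemma~\ref{lem:stab}, we may replace the iteration by any that agrees with it at $\pi$. First freeze the maps at $\pi$. Next, whenever $Q_t$ is almost surely a linear combination of $Q_0,\dots,Q_{t-1}$, replace its map by that combination of the earlier maps. Then $y^t$ is exactly the same combination of the earlier products.

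If $Y$ violates this relation with positive probability, then $L_n$ never enters a small ball around $\pi$. In that case $I(\pi)=\infty$ as well, because $\cN(0,\Sigma_Q)$ is carried by the relation. If $Y$ satisfies the relation, delete the step. Treat $M$ and $Z$ in the same way.

Finally, apply the Gram--Schmidt coefficients computed under $\pi$ to the remaining queries, and the same triangular maps to their products. Neither deletion nor this change of variables affects \eqref{eq:I}. We may therefore assume that $\Sigma_Q$ and $\Sigma_M$ are identity matrices. Indices below run over the remaining steps.

\emph{Step 3: innovations.} Just before $y^t$ is computed, let $\mathbf Q,\mathbf Y,\mathbf M,\mathbf Z$ have the earlier queries and products as columns. Write $q^t=\mathbf Qa+q_\perp$ with $\mathbf Q^*q_\perp=0$, and let $P^\perp_{\mathbf M},P^\perp_{\mathbf Q}$ project onto the orthogonal complements of the column spaces. By Gaussian conditioning \cite{Bolt,BM}, given the past, $P^\perp_{\mathbf M}GP^\perp_{\mathbf Q}$ has the law it would have for a fresh copy of $G$. Hence
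\[
y^t=\mathbf Ya+\mathbf M(\mathbf M^*\mathbf M)^+\mathbf Z^*q_\perp+n^{-1/2}\|q_\perp\|\,P_{\mathbf M}^\perp\zeta^t ,
\]
and a symmetric formula expresses $z^s$ through a vector $\eta^s$. On an enlarged probability space, the $\zeta^t\in\R^n$ and $\eta^s\in\R^N$ are independent standard Gaussian vectors.

Suppose that the empirical laws of the earlier products and side data converge to the marginals of $\pi$, that the squared queries are uniformly integrable, and that the earlier products and the innovations have norm $O(\sqrt n)$. Then $a\to0$, $\|q_\perp\|^2/n\to1$, and $\mathbf M^*\mathbf M/n$ tends to the identity. Up to errors of norm $o(\sqrt n)$,
\begin{equation}\label{eq:innov}
y^t=\zeta^t+\sum_{s<t}\Bigl(R_{st}-\frac{m^s\cdot\zeta^t}n\Bigr)m^s,\qquad
z^s=\eta^s+\sum_{t\le s}\Bigl(R_{st}-\frac{q^t\cdot\eta^s}n\Bigr)q^t .
\end{equation}

Let $\alpha_n$ be the pair of empirical laws of $((\zeta^t)_t,w)$ and $((\eta^s)_s,x_0)$. By Lemma~\ref{lem:sanov} it satisfies an LDP. Its rate $J$ is the row entropy plus $\rho^{-1}$ times the column entropy. For a matrix $b=(b_{st})$, let $\alpha^b$ be the pair of laws of $(\zeta,W)$ and $(\eta,X)$, where
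\begin{equation}\label{eq:shear}
\zeta_t=Y_t-\sum_{s<t}b_{st}M_s,\qquad \eta_s=Z_s-\sum_{t\le s}b_{st}Q_t .
\end{equation}
Each coordinate is shifted by a function of earlier coordinates and side data. For fixed side data, these maps are therefore bijections that preserve Lebesgue measure. The row entropy changes by $\frac12\E(|\zeta|^2-|Y|^2)$, and similarly for columns. Orthonormality and \eqref{eq:R} give
\[
\tfrac12\E(|\zeta|^2-|Y|^2)+\tfrac1{2\rho}\E(|\eta|^2-|Z|^2)=\sum_{s,t}\bigl(\tfrac12b_{st}^2-b_{st}R_{st}\bigr).
\]
Consequently
\begin{equation}\label{eq:J}
J(\alpha^b)=I(\pi)+\tfrac12\|b-R\|_F^2 .
\end{equation}

\emph{Step 4: the two bounds.} If $d(L_n,\pi)\to0$ along a regular sequence, then \eqref{eq:innov} holds at every step, with coefficients eventually bounded by a constant $C$ depending on $K$ and $\pi$. Thus $\alpha_n$ approaches the weakly compact set $\{\alpha^b:\max|b_{st}|\le C\}$, on which $J\ge I(\pi)$. Apply the upper bound for $\alpha_n$ to shrinking closed neighborhoods of this set. We obtain
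\[
\lim_{\eps\downarrow0}\limsup_n\frac1n\log\PP(d(L_n,\pi)\le\eps)\le-\min(K,I(\pi)),
\]
and $K$ is arbitrary.

Conversely, suppose $d_2(\alpha_n,\alpha^R)\to0$. We show by induction that the joint empirical laws of all innovations, the side data, and the products computed so far converge in $d_2$ to the joint laws given by \eqref{eq:shear} with $b=R$. The next query is a continuous function of these variables with at most linear growth, so it can be adjoined to them. Hence \eqref{eq:innov} applies. Its empirical inner products tend to $\E[M_s\zeta_t]=0$ or $\rho^{-1}\E[Q_t\eta_s]=0$, which proves the claim for the next product. So $d_2(L_n,\pi)\to0$. The Wasserstein lower bound in Lemma~\ref{lem:sanov} and $J(\alpha^R)=I(\pi)$ give the matching lower bound.

\emph{Step 5: the zero.} By \eqref{eq:J}, $I(\pi)=0$ exactly when $\pi$ is admissible, obeys the linear relations of Step 2, and makes the variables \eqref{eq:shear} with $b=R$ standard Gaussian and independent of the side data. Each remaining product is then a fresh Gaussian plus a combination of earlier queries. The coefficients are $\rho^{-1}\E[Z_sQ_t]$, $s<t$, for $Y_t$, and $\E[M_sY_t]$, $t\le s$, for $Z_s$. They depend only on the laws of earlier products, as do the frozen maps and the Gram--Schmidt coefficients.

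This rule determines a single pair $\pi_*$ step by step, and that pair satisfies \eqref{eq:R} by orthonormality. At $\pi_*$, the law of large numbers gives $d_2(\alpha_n,\alpha^R)\to0$ in probability. Step 4 and Lemma~\ref{lem:stab} with $\theta=1$ finish the proof.
\end{proof}

\section{Universality of the Trajectory at the Exponential Scale}\label{sec:univ}

Fix $\delta\in(0,1]$. The \emph{dithered iteration} changes \eqref{eq:iter} in two ways. Every query is clipped to $[-1/\delta,1/\delta]$. Every coordinate $u$ of a product is recorded as
\[
\tilde u=\bigl[\delta^{-1}\tanh(\delta u)+\delta g\bigr]_{1/\delta},
\]
with a fresh standard Gaussian $g$. The maps $\Phi_t,\Psi_t$ are applied to the records and their empirical laws. Let $\tau=(\tilde y^t,\tilde z^t)_{t\le T}$ be the list of records, and let $\widetilde L_n$ be its pair of empirical laws, side data included.

\begin{proposition}[Multiplicative replacement]\label{prop:swap}
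Assume $(E_0)$. For fixed $\delta$ there is $\Delta_n=o(n)$ such that, for every measurable set $E$,
\[
e^{-\Delta_n}\,\PP_G(\tau\in E)\le\PP_A(\tau\in E)\le e^{\Delta_n}\,\PP_G(\tau\in E).
\]
\end{proposition}

\begin{proof}
Given $u$, the record has a density $\kappa(u,\cdot)$ with respect to Lebesgue measure on $[-1/\delta,1/\delta]$ plus unit masses at the endpoints. Since $\tanh$ is bounded, $\kappa$ lies between two positive constants. Its first three derivatives in $u$ are bounded. All constants in this proof may depend on $\delta$ and $T$.

The queries are deterministic functions of $\tau$. The density of $\tau$ is therefore
\begin{equation}\label{eq:lik}
p_A(\tau)=\E\prod_{t\le T}\Bigl[\prod_i\kappa\bigl((Aq^t)_i,\tilde y^t_i\bigr)\prod_j\kappa\bigl((A^*m^t)_j,\tilde z_j^t\bigr)\Bigr],
\end{equation}
where $q^t,m^t$ are held fixed inside the expectation.

Replace the entries of $A$ by those of $G$ one at a time. At position $(i,j)$, let $H(a)$ be the expectation \eqref{eq:lik} for the current hybrid matrix with that entry set to $a$. Only $2(T+1)$ factors involve $a$, and they involve it with coefficients bounded by $1/\delta$. Hence, for all real $a$,
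\[
C^{-1}H(0)\le H(a)\le CH(0),\qquad |H''(a)|+|H'''(a)|\le CH(0).
\]
The second-order Taylor remainder of $H$ is thus at most $CH(0)\min(a^2,|a|^3)$. The first two moments of the entries agree, and both expectations below are at least $H(0)/C$. So
\[
\bigl|\log\E H(A_{ij})-\log\E H(G_{ij})\bigr|\le C\bigl(\E\min(A_{ij}^2,|A_{ij}|^3)+n^{-3/2}\bigr).
\]
Summing over the entries gives, uniformly in $\tau$ and for every $\eps>0$,
\[
|\log p_A(\tau)-\log p_G(\tau)|\le C\Bigl(\eps N+\sum_{ij}\E[A_{ij}^2;|A_{ij}|>\eps]+\sqrt n\Bigr).
\]
By $(E_0)$, the infimum of the right side over $\eps$ is $o(n)$.
\end{proof}

\begin{lemma}[Removing the dither]\label{lem:dither}
Under the hypotheses of Theorem~\ref{thm:main}, fix $K,\eps>0$. For all small $\delta$ and large $n$, the following holds on $\Omega_{n,K}$: corresponding queries of the original and dithered iterations differ by at most $\eps\sqrt n$ in norm, and $d_0(L_n,\widetilde L_n)\le\eps$.
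\end{lemma}

\begin{proof}
Take a regular sequence and any $\delta_n\to0$. Since $|\tilde u|\le|u|+|g|$, Lemma~\ref{lem:reg}(b) applies to both iterations. Their squared queries are uniformly integrable, so their products are tight by Lemma~\ref{lem:reg}(a). Each record therefore differs from its own product by a null vector.

Suppose that the records so far differ from the original products by null vectors. By tightness and uniform continuity of the maps on compact sets, the next two queries differ by a null vector. Clipping at $1/\delta_n\to\infty$ does not affect this. Uniform integrability makes their difference $o(\sqrt n)$ in norm. By Lemma~\ref{lem:reg}(a), the next products differ by a null vector. This completes the induction.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\pi,K,\eps$, and choose $\delta$ as in Lemma~\ref{lem:dither} for both $A$ and $G$. Proposition~\ref{prop:swap} gives, for large $n$,
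\begin{align*}
\PP_A(d_0(L_n,\pi)\le\eps)&\le e^{-Kn}+e^{\Delta_n}\,\PP_G(d_0(\widetilde L_n,\pi)\le2\eps)\\
&\le e^{-Kn}+e^{\Delta_n}\bigl(e^{-Kn}+\PP_G(d_0(L_n,\pi)\le3\eps)\bigr).
\end{align*}
The same holds with $A$ and $G$ exchanged. Let $n\to\infty$, then $K\to\infty$, then $\eps\downarrow0$. By Proposition~\ref{prop:gauss}, $L_n$ has $d_0$-exponent $I(\pi)$ under $A$.

For fixed $K$, the values of $L_n$ on the events $\Omega_{n,K}$, over all $n$, form a relatively compact set. Indeed, a sequence of such values is tight by boundedness of $\Omega_{n,K}$ if $n$ stays bounded, and by Lemma~\ref{lem:reg}(a,b) if $n\to\infty$. So $L_n$ is exponentially tight, and the LDP follows.

For the second assertion, the functions $F_k(\pi)=\E\min(Q_t^2,k)$ are weakly continuous. Lemma~\ref{lem:reg}(b) gives
\[
\lim_{k\to\infty}\limsup_n\sup_{\Omega_{n,K}}\bigl|\langle(q^t)^2\rangle-F_k(L_n)\bigr|=0 .
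\]
By the lower bound, each $\pi$ with $I(\pi)<K$ is the limit of a sequence of outcomes in $\Omega_{n,K}$. Hence $F_k(\pi)\to\E Q_t^2$ uniformly on level sets of $I$. The contraction principle for exponentially good approximations \cite[Theorem~4.2.23]{DZ} applies.
\end{proof}

\section{Linear Growth and Wasserstein Balls}\label{sec:linear}

Assume $(E_1)$ throughout this section. We first take bounded maps $\Phi_t,\Psi_t$, so that Theorem~\ref{thm:main} applies, and show that placing second moment on a few coordinates has a strictly positive extra cost. For the products of the dithered iteration, let $\mathsf y_i=\|(y_i^t)_{t\le T}\|$ and $\mathsf z_j=\|(z_j^t)_{t\le T}\|$, and put
\[
\mathcal T_\Lambda=\langle\mathsf y^2\ind_{\mathsf y>\Lambda}\rangle+\langle\mathsf z^2\ind_{\mathsf z>\Lambda}\rangle .
\]

\begin{lemma}\label{lem:post}
For bounded maps there is $c>0$, independent of $\delta$, with the following property. For all $\delta,\sigma>0$ there is $\Lambda$ such that $\PP(\mathcal T_\Lambda\ge\sigma\mid\tau)\le2e^{-c\sigma n}$.
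\end{lemma}

\begin{proof}
Given $\tau$, the law of $A$ is its original law weighted by the product in \eqref{eq:lik}. Condition also on all rows except row $i$. The factors involving $(Aq^t)_i$ lie between positive constants. The other factors give a weight proportional to $\prod_j\omega_j(A_{ij})$, where each $\omega_j$ is $C_\delta$-Lipschitz and has mean one under the original law. Then $\E\omega_j^2\le1+C_\delta^2/n$. So the conditional density of the row, relative to its original law, has $L^2$ norm at most $C_\delta'$.

For fixed queries, $(E_1)$ gives $\E\exp(4c_1\mathsf y_i^2)\le2$ under the original law. Here $c_1>0$ depends on the bound on the maps but not on $\delta$. By Cauchy--Schwarz,
\[
\E\bigl[\exp(c_1\mathsf y_i^2\ind_{\mathsf y_i>\Lambda})\,\big|\,\tau,\ \text{other rows}\bigr]\le1+2C_\delta'e^{-c_1\Lambda^2}.
\]
Given $\tau$, each $\mathsf y_i$ depends on row $i$ alone. Applying this bound to one row after another gives
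\[
\E\bigl[\exp\bigl(c_1n\langle\mathsf y^2\ind_{\mathsf y>\Lambda}\rangle\bigr)\,\big|\,\tau\bigr]\le\exp\bigl(2nC_\delta'e^{-c_1\Lambda^2}\bigr).
\]
Take $\Lambda$ large and use Markov's inequality. Columns are treated in the same way.
\end{proof}

\begin{proposition}\label{prop:extra}
Let the maps be bounded, $I(\pi)<\infty$, and $\eps>0$. For all small $r>0$,
\[
\limsup_n\frac1n\log\PP\bigl(d_0(L_n,\pi)\le r,\ d_2(L_n,\pi)>\eps\bigr)<-I(\pi).
\]
\end{proposition}

\begin{proof}
Put $\mathcal E(\pi)=\E|Y|^2+\E|Z|^2$. Weak convergence together with convergence of second moments gives $d_2$ convergence, and the second moments of the side data converge. So there is $\sigma>0$ such that, for small $r$ and large $n$, the event in question forces $\mathcal E(L_n)\ge\mathcal E(\pi)+10\sigma$. Fix $K>I(\pi)$ and make four choices in order.
\begin{enumerate}
\item Choose $r_0$ with $I>I(\pi)-c\sigma/2$ on the closed $d_0$-ball of radius $3r_0$ around $\pi$.
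\item Choose $\delta$ so that, on $\Omega_{n,K}$, we have $d_0(L_n,\widetilde L_n)\le r_0$ and the mean squared differences between original and dithered products sum to at most $\sigma$. Lemmas~\ref{lem:dither} and~\ref{lem:reg}(c) allow this.
\item Choose $\Lambda$ as in Lemma~\ref{lem:post}.
\item Choose $r\le r_0$ so that $\E\min(|Y|^2,4\Lambda^2)+\E\min(|Z|^2,4\Lambda^2)\le\mathcal E(\pi)+\sigma$ for all pairs within $d_0$-distance $r$ of $\pi$.
\end{enumerate}
On the event in question, the original coordinates of norm above $2\Lambda$ then carry second moment at least $9\sigma$. For any vectors $u,u'$,
\[
|u|^2\ind_{|u|>2\Lambda}\le4|u'|^2\ind_{|u'|>\Lambda}+4|u-u'|^2 .
\]
On the intersection with $\Omega_{n,K}$ we therefore have $\mathcal T_\Lambda\ge\sigma$ and $d_0(\widetilde L_n,\pi)\le2r_0$. The second condition depends only on $\tau$. By Lemma~\ref{lem:post}, the probability in question is at most
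\[
3e^{-Kn}+2e^{-c\sigma n}\,\PP(d_0(L_n,\pi)\le3r_0).
\]
By Theorem~\ref{thm:main}, this decays at rate at least $\min(K,I(\pi)+c\sigma/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $L_n^B,I_B,\pi_*^B$ belong to the iteration with maps $[\Phi_t]_B,[\Psi_t]_B$. Closed $d_2$-balls are weakly closed, so Theorem~\ref{thm:main} gives the upper bound with rate $I_B$ for them. Theorem~\ref{thm:main} and Proposition~\ref{prop:extra} give the lower bound for $d_2$-open sets.

(a) Let $A,A'$ both satisfy $(E_1)$, and fix $K,\eps_3>0$. Lemma~\ref{lem:stab} provides $\eps_2$, then $\eps_1$ and a large $B$, such that on the regular events, for large $n$,
\[
d_2(L_n,\pi)\le\eps_1\Rightarrow d_2(L_n^B,\pi)\le\eps_2,\qquad
d_2(L_n^B,\pi)\le2\eps_2\Rightarrow d_2(L_n,\pi)\le\eps_3 .
\]
Let $a$ be the infimum of $I_B$ on the closed $d_2$-ball of radius $\eps_2$ around $\pi$. The bounds above give
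\begin{align*}
\limsup_n\frac1n\log\PP_A(d_2(L_n,\pi)\le\eps_1)&\le\max(-K,-a)\\
&\le\max\Bigl(-K,\ \liminf_n\frac1n\log\PP_{A'}(d_2(L_n,\pi)\le\eps_3)\Bigr).
\end{align*}
Use this for the pairs $(A,G)$ and $(G,A)$, let $K\to\infty$ and $\eps_3\downarrow0$, and apply Proposition~\ref{prop:gauss}.

(b) By Theorem~\ref{thm:main} and Proposition~\ref{prop:extra} at $\pi_*^B$, the probability that $L_n^B$ leaves a fixed $d_2$-ball around $\pi_*^B$ is exponentially small. For Gaussian matrices, $L_n\to\pi_*$ and $L_n^B\to\pi_*^B$ in probability, so Lemma~\ref{lem:stab} gives $d_2(\pi_*^B,\pi_*)\to0$ as $B\to\infty$. Now use the second implication above with $\pi=\pi_*$ and $\eps_3=\eps$.
\end{proof}

\section{The Tail Conditions Are Necessary}\label{sec:sharp}

This section proves Theorem~\ref{thm:sharp}. Sufficiency follows from Theorem~\ref{thm:main} in (a) and (b), and is trivial in (c).

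\subsection{Bounded nonlinearities}

Take $q^0=x_0$, with independent uniform signs as coordinates. For almost every sign sequence, $0$-universality implies that the empirical law of $Ax_0$ tends to $\cN(0,1/\rho)$ in probability. Test against the cosine and average over the signs:
\[
\frac1n\sum_i\prod_j\E\cos A_{ij}\to e^{-1/(2\rho)}.
\]
Since $0\le1-\E\cos A_{ij}\le1/(2n)$, each product equals $\exp(-\sum_j\E(1-\cos A_{ij})+O(1/n))$. Jensen's inequality gives $\liminf\frac1n\sum_{ij}\E(1-\cos A_{ij})\ge1/(2\rho)$. Therefore
\[
\limsup_n\frac1n\sum_{ij}\E\bigl[\tfrac12A_{ij}^2-1+\cos A_{ij}\bigr]\le0 .
\]
The integrand is nonnegative, and it is at least $c_\eps A_{ij}^2$ when $|A_{ij}|>\eps$. This proves Lindeberg's condition.\qed

\subsection{Sublinear growth: one large entry}

Suppose $\E\exp|U|^\beta=\infty$ for some $0<\beta<2\theta$. Summing over dyadic intervals shows that $\PP(x\le|U|\le2x)\ge e^{-5x^\beta}$ for arbitrarily large $x$. Choose $\varkappa\in(1/(2\theta),1/\beta)$ and define
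\[
\alpha=\varkappa-\tfrac12,\qquad e_0=0,\qquad e_{k+1}=\theta(\alpha+e_k).
\]
Then $e_k$ increases to $\theta\alpha/(1-\theta)>1/2$. Choose $\varkappa$ so that no $e_k$ equals $1/2$, and let $k_*$ be the first index with $e_{k_*}>1/2$. Work along the dimensions $n=\lceil x^{1/\varkappa}\rceil$.

Take $T\ge k_*$, zero side data, and $f_0\equiv1$. Let every other nonlinearity be a smooth function of the state $u$ that vanishes for $|u|\le2$ and equals $|u|^\theta$ for $|u|\ge3$. Choose $a>0$ such that $U$ charges both $[a,1/a]$ and $[-1/a,-a]$. Consider the event on which
\begin{itemize}
\item $x\le|U_{11}|\le2x$;
\item every other $U_{ij}$ in the first row or first column has modulus in $[a,1/a]$;
\item $|\sum_{j\ge2}A_{ij}|\le1$ for every $i$.
\end{itemize}
It has probability at least $e^{-Cn}$. The first condition has probability $e^{-o(n)}$. Each row $i\ge2$ meets its conditions with probability bounded below, by the central limit theorem. For the rest of row $1$, there is a centered law on $\{a\le|u|\le1/a\}$ with bounded density relative to the law of $U$. Changing to this law costs $e^{-O(n)}$, and the central limit theorem applies under it.

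Number the queries $q^0,m^0,q^1,\dots$ by $0,1,2,\dots$. We claim that on this event, for $1\le k\le k_*$, query $k$ is supported on the first coordinate and has size of order $n^{e_k}$. For $k=1$ this holds because $|b_1^0|\asymp n^\alpha$ and $|b_i^0|\le2$ for $i\ge2$. Suppose it holds up to some $k<k_*$. The next product has first coordinate of order $n^{\alpha+e_k}$ and other coordinates of order $n^{e_k-1/2}=o(1)$. The Onsager coefficient is $O(1/n)$, because only one derivative in its average is nonzero. The claim for $k+1$ follows.

Every coordinate of the product of query $k_*$ now has modulus at least $cn^{e_{k_*}-1/2}\to\infty$. Let $\mathcal C_\Lambda$ be the closed set of pairs under which some product has modulus at least $2\Lambda$ with probability at least $1/2$. Let $\mathcal O_\Lambda\supset\mathcal C_\Lambda$ be the open set under which some product has modulus above $\Lambda$ with probability above $1/4$. For these sets, the left side of \eqref{eq:universal} is at least $-C$ for every $\Lambda$. The right side tends to $-\infty$ as $\Lambda\to\infty$, by exponential tightness for $G$.\qed

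\subsection{Linear growth: one biased row}

Let $U$ be non-Gaussian. Take $T=0$, zero side data, $f_0\equiv1$, and $g_0(b,w)=b$. Then $y=A\ind$ and $z=A^*y$, and we regard $\mu_n,\nu_n$ as laws on $\R$.

There are open neighborhoods $\mathcal V$ of the law of $U$ and $\mathcal W$ of $\cN(0,1)$ such that no affine image of a law in $\mathcal W$ lies in $\mathcal V$. Otherwise the convergence of types theorem would make $U$ Gaussian. By Sanov's theorem, for some $c_0>0$ and large $N$, the empirical law of $N$ standard Gaussians lies outside $\mathcal W$ with probability at most $e^{-c_0N}$.

Let $U'$ have density $1+\eps(\ind_{u>0}-\PP(U>0))$ relative to the law of $U$. Take $\eps$ so small that the law of $U'$ is in $\mathcal V$ and $1+\eps\le e^{c_0/2}$. Put $a=\E U'/\rho>0$, and let $\mathcal V_a$ be the image of $\mathcal V$ under dilation by $a$. Choose a closed ball $\mathcal B\subset\mathcal V_a$ around the law of $aU'$. For $s,r>0$ define
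\begin{align*}
\mathcal C&=\{\mu([-s,s])\ge1-r,\ \nu\in\mathcal B\},\\
\mathcal O&=\{\mu((-s-r,s+r))>1-2r,\ \nu\in\mathcal V_a\},
\end{align*}
and let $p\asymp s$ be the mass of $[-s,s]$ under $\cN(0,1/\rho)$, for small $s$.

For the Gaussian matrix, $z=N^{-1}\|y\|^2\ind+n^{-1/2}\|y\|(\eta-\langle\eta\rangle\ind)$, where $\eta$ is standard Gaussian and independent of $y$. Thus $\nu_n\in\mathcal V_a$ forces the empirical law of $\eta$ out of $\mathcal W$. A binomial bound for the coordinates of $y$ gives
\begin{equation}\label{eq:Gupper}
\limsup_n\frac1n\log\PP_G(L_n\in\mathcal O)\le\log p-\frac{c_0}\rho+o(1)\qquad(r\downarrow0).
\end{equation}

For $A$, draw row $1$ from the law of $U'$ and condition each other row on $|y_i|\le s$. This law has density at most $e^{c_0N/2}p_n^{-(n-1)}$, where $p_n=\PP(|y_2|\le s)\to p$. Under it, $y_1/\sqrt n\to a$ in probability, and
\[
z_j=\frac{y_1}{\sqrt n}U_{1j}+v_j,\qquad v_j=\sum_{i\ge2}A_{ij}y_i .
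\]
The rows remain independent, and the entries within a row are exchangeable. For $i\ge2$ this gives $0\le\E[A_{ij}y_i]=\E y_i^2/N\le s^2/N$, while $\E[A_{ij}^2y_i^2]\le s^2/(np_n)$. Hence $\E v_j^2\le\rho_n^2s^4+s^2/p_n\le Cs$ for large $n$. Fix $s$ small. By Markov's inequality and the law of large numbers, $\nu_n\in\mathcal B$ with probability at least $1/2$ for large $n$. Undoing the change of law,
\[
\liminf_n\frac1n\log\PP_A(L_n\in\mathcal C)\ge\log p-\frac{c_0}{2\rho}.
\]
For small $r$, this and \eqref{eq:Gupper} violate \eqref{eq:universal}.\qed

\section{Scope}\label{sec:scope}

\subsection{Examples}

The comparison ensembles of \cite[Section~8]{DK} illustrate the classification. Symmetric Pareto entries with any tail index above two are $0$-universal, and they are not $\theta$-universal for any $\theta>0$. Standardized Bernoulli$(p_n)$ entries with $p_n\le1/2$ are $0$-universal whenever $np_n\to\infty$, however slowly. Entries with tail $\exp(-c\sqrt x)$ are $\theta$-universal exactly when $\theta\le1/4$. Rademacher entries are $\theta$-universal exactly when $\theta<1$.

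In the linear model, a bounded denoiser with a saturating residual map $g_t(b,w)=\psi(b-w)$ has $\theta=0$. Its error exponents are the same for every entry law of finite variance. The linear residual $b-w$ has $\theta=1$ and falls under Theorem~\ref{thm:linear}.

\subsection{Limitations}

The horizon is fixed, the variances are equal, and probabilities are taken over the matrix with the side data held fixed. The maps must be continuous. Soft thresholding is therefore covered with deterministic Onsager coefficients, but not with empirical ones. For $\theta=1$ we do not prove a full LDP in the weak topology. By Theorem~\ref{thm:sharp}(c), any such principle must depend on the entry law.

\appendix
\section{Proofs for the Preliminaries}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Since $K$ is arbitrary, it suffices to exclude events of total probability $O(e^{-Kn})$. Part (c) is the usual net bound for sub-Gaussian matrices.

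(a) By scaling and symmetry, it suffices to prove that $Aq$ is tight when $\|q\|\le\sqrt n$. We cover the ball by cubes, in the spirit of Rebrova and Tikhomirov \cite{RT}. Rounding toward zero gives $q=q'+q''$, where $\|q''\|_\infty\le1$ and
\[
q'\in\mathcal Z=\{u\in\mathbb Z^N:\|u\|^2\le n\}.
\]
Every $u\in\mathcal Z$ has $\|u\|_1\le n$, so $|\mathcal Z|\le2^{n+2N}$. For fixed $u\in\mathcal Z$, the coordinates of $Au$ are independent and centered, with variance at most one. The probability that at least $n/l$ of them exceed $\Lambda\ge1$ in modulus is at most $2^n\Lambda^{-2n/l}$. Choose $\Lambda_l$, independent of $n$, so that the union over $\mathcal Z$ has probability at most $e^{-(K+l)n}$. Exclude these events for all $l\ge1$. Then $Aq'$ is tight. Taking $l>n$ and coordinate vectors $u$ shows that the remaining set of matrices is bounded.

Write $A=S+V$, where $V$ retains the entries of modulus above one. The number of nonzero entries of $V$ is a sum of independent indicators. By $(E_0)$ its mean is at most $n\eps_n$, with $0<\eps_n\to0$. Put $\eps_n'=|\log\eps_n|^{-1/2}$. The number exceeds $n\eps_n'$ with probability at most $(e\eps_n/\eps_n')^{n\eps_n'}$, which is eventually below $e^{-Kn}$. Outside this event $Vq''$ is null.

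Finally, $|S_{ij}|\le1$, $|\E S_{ij}|\le1/n$, and $\E S_{ij}^2\le1/n$. For a sign vector $u$, the bound $e^x\le1+x+x^2$ on $[-1,1]$ gives $\E e^{|(Su)_i|}\le2e^{2N/n}$. Independence of the rows and a union bound give $\|Su\|_1\le C_Kn$ for all sign vectors, outside an event of probability $e^{-Kn}$. By convexity $\|Sq''\|_1\le C_Kn$, so $Sq''$ is tight.

(b) The case $\theta=0$ follows from Assumption~\ref{as:side}. Let $0<\theta<1$, put $r=2\theta$, and fix $p\in(\max(1,r),2)$. Set
\[
\omega=\min(r,2-r),\qquad c_0=\min\Bigl(\frac16,\frac12-\frac\theta p\Bigr),\qquad c_k=c_0(\omega/4)^k,\qquad c_*=c_{2T+1}.
\]
Now write $A=S+V$, where $V$ retains the entries with $|U_{ij}|>\ell_n=(\log n)^{2/\theta}$. The two estimates below also hold for the transposes.

\emph{Small entries.} Let $\mathcal K=\{q:\|q\|\le\sqrt n,\ \|q\|_\infty\le n^{1/2-c_*}\}$. For $q\in\mathcal K$, the mean of $(Sq)_i$ is $o(1)$, because $\PP(|U_{ij}|>\ell_n)\le Ce^{-(\log n)^2}$. After centering, $(Sq)_i$ is a sum of independent terms bounded by $a_n=2\ell_nn^{-c_*}$, with total variance at most one. For $x\le1/a_n$, Bernstein's inequality bounds its tail at $x$ by $2e^{-x^2/3}$. For $x>1/a_n$ and large $n$, Hoeffding's inequality bounds it by $2e^{-x^2/(2\ell_n^2)}\le2e^{-x^p}$. Hence $\E\exp(\frac12|(Sq)_i|^p)\le C$.

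In the norm whose unit ball is $\mathcal K$, that ball has a $\frac12$-net of at most $5^N$ points. Independence of the rows and a union bound give, outside an event of probability $e^{-Kn}$,
\begin{equation}\label{eq:S}
\sup_{q\in\mathcal K}\|Sq\|_p^p\le C_Kn .
\end{equation}

\emph{Large entries.} For $\theta\le\beta<r$ and large $n$, we have $\E\exp(\frac12|U_{ij}|^\beta\ind_{|U_{ij}|>\ell_n})\le1+n^{-2}$. So $\sum_{ij}|U_{ij}|^\beta\ind_{|U_{ij}|>\ell_n}\le2n\log n$ outside an event of probability $Cn^{-n}$. Taking $\beta$ close to $r$,
\[
\sum_{ij}|V_{ij}|^r\le n^{-\theta}(2n\log n)^{r/\beta}\le n^{1-\theta+c_*\omega/2}.
\]
Let $r'=\infty$ if $r\le1$, and $r'=r/(r-1)>2$ otherwise. Subadditivity or H\"older's inequality gives $\|Vq\|_r^r\le\|q\|_{r'}^r\sum_{ij}|V_{ij}|^r$. Suppose that, for some $k\le2T+1$,
\begin{equation}\label{eq:ind}
\|q\|=O(\sqrt n),\qquad\|q\|_\infty=O(n^{1/2-c_k}).
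\end{equation}
Interpolation gives $\|q\|_{r'}^r=O(n^{\theta-c_k\omega})$. Therefore
\begin{equation}\label{eq:V}
\bigl\||Vq|^\theta\bigr\|=\|Vq\|_r^{r/2}=O(n^{1/2-c_{k+1}}).
\end{equation}

\emph{Induction.} Number the queries $0,\dots,2T+1$. Suppose that each query before number $k$ satisfies \eqref{eq:ind} with its own index. By hypothesis, query $k$ is dominated by a constant times a finite sum of vectors of two kinds.

The first kind consists of the constant vector, the side data, $|v|^\theta$ or $|v'|^\theta$, and $|Sq|^\theta$ or $|S^*m|^\theta$ for earlier queries. By \eqref{eq:S}, these have bounded empirical moments of order $\min(3,p/\theta)>2$. Their squares are thus uniformly integrable, and their sup norms are $O(n^{1/2-c_0})$. The second kind consists of $|Vq|^\theta$ or $|V^*m|^\theta$ for earlier queries. By \eqref{eq:V}, these have Euclidean norm $O(n^{1/2-c_k})$. So query $k$ satisfies \eqref{eq:ind}, and its square is uniformly integrable.
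\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Suppose that one of the two empirical laws converges to $\pi$. We show by induction that corresponding products differ by null vectors, and by $o(\sqrt n)$ in norm if $\theta=1$.

Assume this for the earlier products. Then the empirical laws of both pasts converge in $d$ to the marginals of $\pi$. By uniform continuity on compact sets, freezing the maps at $\pi$ and evaluating them on the same past changes the next queries by null vectors. The frozen maps are continuous and agree almost everywhere under $\pi$, so the two queries differ by a null vector. Clipping at $B_n\to\infty$ also changes a tight vector by a null one.

The squares of both queries are uniformly integrable. For $\theta<1$ this is Lemma~\ref{lem:reg}(b). For $\theta=1$ it follows from $d_2$ convergence of the past and linear growth. The queries therefore differ by $o(\sqrt n)$ in norm. Lemma~\ref{lem:reg}(a), or (c) if $\theta=1$, completes the step.
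\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sanov}]
The LDP is \cite[Theorem~3.5]{DG}, applied to the kernel $w\mapsto\gamma\otimes\delta_w$. For the last assertion, let $\alpha$ have finite rate, and hence finite second moments. Let $\gamma_\Lambda$ be $\gamma$ conditioned on $|\zeta|\le\Lambda$. Form $\alpha_\Lambda$ from $\alpha$ by resampling $\zeta$ from $\gamma_\Lambda$ whenever $|\zeta|>\Lambda$. Then $\alpha_\Lambda\to\alpha$ in Wasserstein distance, and data processing gives $D(\alpha_\Lambda\|\gamma_\Lambda\otimes\mu_W)\le D(\alpha\|\gamma\otimes\mu_W)$.

Condition on $|\zeta_i|\le\Lambda$ for all $i$, an event of probability $\gamma(|\zeta|\le\Lambda)^n$. On it, weak convergence of the empirical laws implies Wasserstein convergence, by Assumption~\ref{as:side}. Apply the cited theorem with $\gamma_\Lambda$ in place of $\gamma$, at the point $\alpha_\Lambda$, and let $\Lambda\to\infty$.
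\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM} M.~Bayati and A.~Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, \emph{IEEE Trans. Inf. Theory} 57 (2011).
\bibitem{Bolt} E.~Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{RV} C.~Rush and R.~Venkataramanan, Finite sample analysis of approximate message passing algorithms, \emph{IEEE Trans. Inf. Theory} 64 (2018).
\bibitem{BLM} M.~Bayati, M.~Lelarge, and A.~Montanari, Universality in polytope phase transitions and message passing algorithms, \emph{Ann. Appl. Probab.} 25 (2015).
\bibitem{CL} W.-K.~Chen and W.-K.~Lam, Universality of approximate message passing algorithms, \emph{Electron. J. Probab.} 26 (2021).
\bibitem{WZF} T.~Wang, X.~Zhong, and Z.~Fan, Universality of approximate message passing algorithms and tensor networks, \emph{Ann. Appl. Probab.} 34 (2024).
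\bibitem{Han} Q.~Han, Entrywise dynamics and universality of general first order methods, arXiv:2406.19061.
\bibitem{LWF} M.~Lovig, T.~Wang, and Z.~Fan, On universality of non-separable approximate message passing algorithms, arXiv:2506.23010.
\bibitem{GJKP} N.~Gorini, C.~Jones, D.~Kunisky, and L.~Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.
\bibitem{DK} R.~Dwivedi and T.~Kim, Universality of approximate message passing under a fourth-moment tail condition, arXiv:2610.28971.
\bibitem{BG} G.~Ben Arous and A.~Guionnet, Large deviations for Langevin spin glass dynamics, \emph{Probab. Theory Related Fields} 102 (1995).
\bibitem{MS} O.~Moynot and M.~Samuelides, Large deviations and mean-field theory for asymmetric random recurrent neural networks, \emph{Probab. Theory Related Fields} 123 (2002).
\bibitem{DLZ} A.~Dembo, E.~Lubetzky, and O.~Zeitouni, Universality for Langevin-like spin glass dynamics, \emph{Ann. Appl. Probab.} 31 (2021).
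\bibitem{AH} M.~Arnese and K.~Hu, Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics, arXiv:2604.05234.
\bibitem{GH} A.~Guionnet and J.~Husson, Large deviations for the largest eigenvalue of Rademacher matrices, \emph{Ann. Probab.} 48 (2020).
\bibitem{CDG} N.~Cook, R.~Ducatez, and A.~Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.
\bibitem{BC} C.~Bordenave and P.~Caputo, A large deviation principle for Wigner matrices without Gaussian tails, \emph{Ann. Probab.} 42 (2014).
\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.
\bibitem{RT} E.~Rebrova and K.~Tikhomirov, Coverings of random ellipsoids, and invertibility of matrices with i.i.d.\ heavy-tailed entries, \emph{Israel J. Math.} 227 (2018).
\bibitem{DG} D.~Dawson and J.~G\"artner, Large deviations from the McKean--Vlasov limit for weakly interacting diffusions, \emph{Stochastics} 20 (1987).
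\end{thebibliography}

\end{document}
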